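\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb{T}_d}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wf}{\widetilde f}

\begin{document}

\title{The best rates of extended-beta kernel estimators with adaptive bandwidths for positive and PERT-type densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how accurate the normalized multiple extended-beta kernel estimator on a known box in $\mathbb{R}^d$ can be when each observation receives an arbitrary data-dependent bandwidth vector. On a H\"older ball of densities bounded away from zero, of any smoothness $s$ and in any dimension, bandwidth selection alone attains the minimax rate in each $L^p$, $1\le p\le\infty$. It also attains the minimax mean integrated squared error with its exact asymptotic constant. We then consider positive H\"older functions multiplied by a beta weight that vanishes to the same order $\gamma>0$ on all faces. For $1\le p\le2$, the best exponent of $1/n$ that a selector can achieve is
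$$\min\Big\{\frac{s}{2s+d},\ \frac2d\Big(1+\frac1{p\gamma}\Big)\Big\}.$$
Thus the minimax rate is attainable at every smoothness if and only if $p\gamma(d-4)\le4$. The selectors are minimum distance rules built on a pilot estimator, and we make no claim about their computational cost.
\end{abstract}

\section{Introduction and motivation}

The idea of giving each observation its own bandwidth goes back to \citet{BMP77}, and \citet{Dev85} gave conditions for its consistency. \citet{Abr82} showed that it can cancel the leading bias of a nonnegative symmetric kernel, and \citet{JMH94} cancelled the next term. \citet{GS10} proved that such estimators attain the minimax uniform rates for four derivatives in $\mathbb{R}^d$ and for six on the line, on bounded sets where the density stays away from zero. See \citet{DL00} for the difficulty of tuning variable bandwidths.

A second line of work concerns bounded supports. It starts with the beta kernel of \citet{Chen99}, which was developed by \citet{BR10} and \citet{LK17}, among others. With a common deterministic bandwidth, beta and Dirichlet kernel estimators are not minimax when the smoothness exceeds two or the loss is $L^p$ with $p\ge4$ \citep{BK11,BGKO23}; see \citet{Oui26} for gamma kernels. Bias corrections such as those of \citet{Hir10} gain accuracy by changing the form of the estimator.

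\citet{SKL25} combine these two lines. Their multiple extended-beta kernel (MEBK) estimator has one bandwidth vector per observation, chosen by a Bayesian rule, and is normalized to have unit mass. They ask which associated kernel is the most versatile and how its support and bandwidths should be chosen. Their limit theorems for the estimator concern a common deterministic bandwidth, and their evidence for adaptive bandwidths is numerical. This leaves open how accurate the estimator can be under the best selector, and whether the extended-beta kernel can do something that a symmetric kernel cannot.

The objective of this work is to answer these two questions. We prove three results on a known box.
\begin{enumerate}
\item On a H\"older ball of densities bounded away from zero, adaptive MEBK estimators match the $L^2$ risk of \emph{any} estimator, up to a term polynomially smaller than the minimax rate. In the other $L^p$ norms, including the uniform norm, they do so within a factor two. Smoothness and dimension are arbitrary (Theorem \ref{th:complete}).
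\item For smooth densities that are positive inside the box and vanish to order $\gamma$ on every face, we find the exact best exponent in $L^p$, $1\le p\le2$ (Theorem \ref{th:rate}).
\item For $d\ge5$, averages of nonnegative symmetric kernels centred at the observations cannot have $L^1(\mathbb{R}^d)$ error below order $n^{-2/d}$ (Proposition \ref{pr:sym}). On both kinds of classes, the MEBK estimator is therefore polynomially more accurate in $L^1$ as soon as $s>2d/(d-4)$.
\end{enumerate}

As its bandwidth grows, an extended-beta kernel tends to the uniform density. A constant part of $f$ can therefore be represented by any observations we like, and the others can be selected so that their sampling noise cancels. When $f$ vanishes at the edges, this constant part creates an error there. A near conservation law of the kernel (Lemma \ref{le:balance}) shows that no choice of bandwidths avoids the resulting barrier.

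Several of our tools come from elsewhere. Reweighting observations to reduce bias appears in \citet{HT99}, and the iterated correction of a beta mixing density in \citet{Rou10}. Subsamples with prescribed moments are used in balanced sampling \citep{DT04} and, with weights, in coreset density estimation \citep{TLR21}. Our rounding combines a linear algebra argument in the style of \citet{BF81} with the density of random subset sums \citep{Lue98}.

Section \ref{s:def} defines the estimators and the density classes. Section \ref{s:main} states what the best bandwidths can and cannot achieve. Section \ref{s:sel} turns these properties into data-driven selectors, and Section \ref{s:ill} illustrates them. Section \ref{s:conc} concludes. All proofs are collected in the Appendix of Section \ref{s:proofs}.

\section{Multiple extended-beta kernel estimators}\label{s:def}

Let $X_1,\dots,X_n$ be iid with density $f$ on a box. After an affine change of each coordinate, the box is $\T=[0,1]^d$. Write $\bar x=1-x$. The extended-beta kernel and its multiple version become
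$$k_h(x,u)=\frac{u^{x/h}\,\bar u^{\,\bar x/h}}{B(1+x/h,1+\bar x/h)},\qquad K_{\bh}(x,u)=\prod_{j=1}^dk_{h_j}(x_j,u_j).$$
For an array $\bH=(\bh_1,\dots,\bh_n)\in(0,\infty)^{nd}$, the adaptive MEBK estimator of \citet{SKL25} and its normalized version are
$$\widehat f_{\bH}(x)=\frac1n\sum_{i=1}^nK_{\bh_i}(x,X_i),\qquad \wf_{\bH}=\frac{\widehat f_{\bH}}{C_n},\qquad C_n=\int_{\T}\widehat f_{\bH}.$$
A \emph{selector} is a measurable function $\widehat\bH$ of the sample. For fixed $u\in(0,1)$, we have $k_h(x,u)\to1$ uniformly in $x$ as $h\to\infty$. Hence the infima over $\bH$ below do not change if some observations receive the \emph{flat kernel} $K\equiv1$.

Put $v(x)=\prod_jx_j\bar x_j$. The norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. For $s>0$, $\gamma\ge0$ and $L>1/\int v^\gamma$, define
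$$\F_\gamma=\F_\gamma(s,L)=\Big\{f=v^\gamma f_0:\ \int f=1,\ \|f_0\|_{C^s}\le L,\ f_0\ge1/L\Big\}.$$
Thus $\F_0$ is a H\"older ball of positive densities. For $\gamma>0$, the class consists of smooth modulations of a product of symmetric modified PERT densities. We compare
$$\mathcal R_{n,p}(\F)=\inf_{T}\sup_{f\in\F}\big(\E\|T-f\|_p^2\big)^{1/2}\quad\text{and}\quad
\mathcal R^{EB}_{n,p}(\F)=\inf_{\widehat\bH}\sup_{f\in\F}\big(\E\|\wf_{\widehat\bH}-f\|_p^2\big)^{1/2},$$
where $T$ ranges over all estimators.

The positive constants $c,C$ may change from line to line and do not depend on $n$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. An event has \emph{overwhelming probability} if the probability of its complement is negligible, uniformly over the class considered.

\section{Main properties of adaptive MEBK estimators}\label{s:main}

We begin with a technical lemma on the kernel as a function of $x$. The quantity $e_h(u)=u^{1/h}+\bar u^{1/h}$ measures how much the kernel touches the edges.

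\begin{lemma}\label{le:balance}
There is an absolute constant $C$ such that, for all $h>0$ and $u\in(0,1)$,
\begin{gather}
\int_0^1k_h(x,u)\,dx\le C,\qquad \int_0^1(x-u)^2k_h(x,u)\,dx\le C(h\wedge1),\label{eq:mom}\\
\int_0^1k_h(x,u)\,dx\ge1+(h\wedge1)-Ce_h(u),\qquad \int_0^1x\bar x\,k_h(x,u)\,dx\le u\bar u+Ce_h(u).\label{eq:bal}
\end{gather}
\end{lemma}

By \eqref{eq:bal}, smoothing away from the edges creates mass but does not increase the integral of $v$. Normalization cannot correct one of these two quantities without disturbing the other. When $f$ is positive, kernels may touch the edges freely, and the estimator can reproduce every smooth density near $f$.

\begin{theorem}\label{th:A}
Let $d\ge1$, $s>0$, $\eta>0$ and $f\in\F_0$. With overwhelming probability, every $g\in\F_0$ with $\|g-f\|_\infty\le1/\log n$ satisfies
$$\inf_{\bH}\|\wf_{\bH}-g\|_\infty\le n^{-s/(s+d)+\eta}.$$
\end{theorem}

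For densities that vanish at the edges, define
$$\rho=\frac2d\Big(1+\frac1{p\gamma}\Big).$$

\begin{theorem}\label{th:B}
Let $d\ge1$, $s,\gamma,\eta>0$, $1\le p\le2$ and $f\in\F_\gamma$. With overwhelming probability,
$$\inf_{\bH}\|\wf_{\bH}-f\|_p\le n^{-\min\{1/2,\,s/d,\,\rho\}+\eta}.$$
\end{theorem}

The next bound holds even when the bandwidths are chosen with knowledge of $f$. Let $\partial_t$ be the set of points of $\T$ within distance $t$ of its boundary.

\begin{theorem}\label{th:C}
Let $d\ge5$ and let $f$ be a bounded density on $\T$. There is $c>0$ such that, with probability $1-O(1/n)$,
$$t^{-1/p}\,\|\wf_{\bH}-f\|_p+\frac1t\int_{\partial_t}f\ \ge\ \frac{c\,n^{-2/d}}{(\log n)^d}$$
simultaneously for all $\bH$, all $p\in[1,\infty]$ and all $t\in(0,1/2]$.
\end{theorem}

For comparison, the behaviour of $f$ at the edges gives no such relief to classical kernels.

\begin{proposition}\label{pr:sym}
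Under the assumptions of Theorem \ref{th:C}, with probability $1-O(1/n)$,
$$\int_{\mathbb{R}^d}\Big|\frac1n\sum_{i=1}^ng_i(x-X_i)-f(x)\Big|\,dx\ge c\,n^{-2/d}$$
simultaneously for all probability densities $g_1,\dots,g_n$ on $\mathbb{R}^d$ with $g_i(-z)=g_i(z)$.
\end{proposition}

This covers Gaussian kernels with one full bandwidth matrix per observation. It does not cover estimators that are afterwards truncated and renormalized.

\section{Minimum distance bandwidth selectors}\label{s:sel}

Given a pilot estimator $T$, let $\widehat\bH_p(T)$ be the first rational array, in a fixed enumeration, at which $\|\wf_{\bH}-T\|_p$ is within $1/n$ of its infimum. The triangle inequality gives
\begin{equation}\label{eq:md}
\|\wf_{\widehat\bH_p(T)}-f\|_p\le2\|T-f\|_p+\inf_{\bH}\|\wf_{\bH}-f\|_p+1/n.
\end{equation}
This selector uses $s$, $L$ and $\gamma$ only if the pilot does. For positive densities and $p=2$, a preliminary projection, which uses $s$ and $L$, removes the factor two.

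\begin{theorem}\label{th:complete}
Let $d\ge1$, $s>0$ and $1\le p\le\infty$. Put $c_2=1$, and $c_p=2$ for $p\ne2$. For every estimator $T$ there is a selector $\widehat\bH$ such that, for all $\eta>0$ and all $f\in\F_0$,
$$\big(\E\|\wf_{\widehat\bH}-f\|_p^2\big)^{1/2}\le c_p\big(\E\|T-f\|_p^2\big)^{1/2}+Cn^{-s/(s+d)+\eta},$$
with $C=C(d,s,L,\eta)$. Consequently,
$$\lim_{n\to\infty}\frac{\mathcal R^{EB}_{n,2}(\F_0)}{\mathcal R_{n,2}(\F_0)}=1\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\mathcal R^{EB}_{n,p}(\F_0)}{\mathcal R_{n,p}(\F_0)}\le2.$$
\end{theorem}

\begin{theorem}\label{th:rate}
Let $d\ge1$, $s,\gamma>0$ and $1\le p\le2$. Then $\mathcal R_{n,p}(\F_\gamma)\asymp n^{-s/(2s+d)}$, and:

(i) if $s/(2s+d)<\rho$, then $\mathcal R^{EB}_{n,p}(\F_\gamma)\asymp n^{-s/(2s+d)}$;

(ii) if $s/(2s+d)\ge\rho$, then $\mathcal R^{EB}_{n,p}(\F_\gamma)=n^{-\rho+o(1)}$.

\noindent In particular, bandwidth selection attains the minimax rate for every $s>0$ if and only if $p\gamma(d-4)\le4$.
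\end{theorem}

\section{Illustrative applications}\label{s:ill}

Consider first the integrated squared error. For smooth modulations of a product of Beta$(2,2)$ densities, where $\gamma=1$, the minimax rate is attainable at every smoothness exactly when $d\le6$. For the classical symmetric PERT density Beta$(3,3)$, the condition is $d\le5$. For positive densities there is no condition.

The results also bear on the choice of support. Suppose that the box of a bounded density is enlarged by a fixed margin on every side. Then $\int_{\partial_t}f=0$ for some fixed $t$. For $d\ge5$, Theorem \ref{th:C} forces an error of at least $cn^{-2/d}(\log n)^{-d}$, whatever the bandwidths.

For $f\in\F_0$, the sample range avoids this loss. Condition on the observations that lie on its boundary, and set them aside. The others are iid from the restriction of $f$ to the range. After rescaling, this restriction belongs to $\F_0(s,2L)$ with overwhelming probability, so Theorem \ref{th:complete} applies to it. The omitted region has volume $O_P(1/n)$ and adds $O_P(n^{-1/p})$ to the error, which is below the minimax rate for $p\le2$.

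\section{Concluding remarks}\label{s:conc}

For positive H\"older densities, the known limitations of beta kernel estimators come from the use of a common bandwidth, and adaptive bandwidths remove them. For PERT-type densities a barrier remains in high dimension, and its exponent is set by the order of vanishing at the edges.

The lower bounds apply to every selector, including Bayesian ones. We do not claim that the Bayesian rule of \citet{SKL25} attains the upper bounds. An equally explicit rule that does would be of practical interest. We have not determined the exact exponent for $\gamma>0$ with $p>2$, for unequal orders of vanishing, or for densities with poles.

\section{Appendix: Proofs}\label{s:proofs}

Put $N=1/h$, $S(z)=\Gamma(z+1)e^zz^{-z}$ and $D(x,u)=x\log(x/u)+\bar x\log(\bar x/\bar u)$. By Stirling's expansion, $S(z)=\sqrt{2\pi z}\,G(1/z)$, where $G$ is positive and $C^\infty$ on $[0,\infty)$ with $G(0)=1$. Also $S(z)\asymp\sqrt{1+z}$ on $[0,\infty)$. Therefore
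\begin{equation}\label{eq:k}
k_h(x,u)=\frac{(N+1)S(N)}{S(Nx)S(N\bar x)}\,e^{-ND(x,u)}\le\frac{C(N+1)}{\sqrt{1+Nx\bar x}}\,e^{-ND(x,u)}.
\end{equation}
We also use
\begin{equation}\label{eq:D}
D(x,u)=\int_u^x\frac{x-t}{t\bar t}\,dt\ge\frac{(x-u)^2}{2\{\min(x\bar x,u\bar u)+|x-u|\}}.
\end{equation}

\subsection{Lower bounds}

\begin{proof}[Proof of Lemma \ref{le:balance}]
Let $\vartheta(x)=\arcsin\sqrt x$, so that $\vartheta'=(4x\bar x)^{-1/2}\ge1$. Jensen's inequality gives
$$D(x,u)\ge-2\log\cos\{\vartheta(x)-\vartheta(u)\}\ge\{\vartheta(x)-\vartheta(u)\}^2.$$
By \eqref{eq:k}, $k_h(x,u)\le C\sqrt{1+N}\,\vartheta'(x)e^{-N\{\vartheta(x)-\vartheta(u)\}^2}$. Integration in $\vartheta$ proves \eqref{eq:mom}.

If $N\le4$ or $u\notin[1/N,1-1/N]$, then $e_h(u)\ge c$ and \eqref{eq:bal} follows from \eqref{eq:mom}. Assume otherwise. For $M\in\{N-3,\dots,N\}$ and real $t$, put
$$b_M(t)=\binom Mtu^t\bar u^{M-t},\qquad F_M(u)=\int_0^Mb_M(t)\,dt.$$
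Direct substitution gives
$$\int k_h\,dx=(1+h)F_N(u),\qquad\int x\bar x\,k_h\,dx=(1-h^2)\,u\bar u\int_{-1}^{N-1}b_{N-2}(t)\,dt.$$
On $[-1,0]$ we have $0\le b_M(t)\le C(Mu)^t\bar u^M\le C\bar u^M$. By symmetry, $0\le b_M\le Cu^M$ on $[M,M+1]$. Since $u^M+\bar u^M\le Ce_h(u)$, it remains to show that $|F_M(u)-1|\le C(u^M+\bar u^M)$ for $M=N$ and $M=N-2$.

The identity $\partial_ub_M(t)=M\{b_{M-1}(t-1)-b_{M-1}(t)\}$ gives
$$|F_M'(u)|=M\Big|\int_{-1}^0b_{M-1}-\int_{M-1}^Mb_{M-1}\Big|\le CM(u^{M-1}+\bar u^{M-1}).$$
Hence $|F_M(u)-F_M(1/2)|\le C(u^M+\bar u^M)$. Finally, $\int_{\mathbb{R}}\binom Mt\,dt=2^M$ \citep{Ram20}. For $y>0$, the reflection formula gives
$$\Big|\binom M{-y}\Big|=\Big|\binom M{M+y}\Big|=\frac{|\sin\pi y|}{\pi}B(M+1,y)\le\frac{|\sin\pi y|}{\pi y(y+1)},$$
which is integrable. So $F_M(1/2)=1+O(2^{-M})$, and $2^{-M}\le u^M+\bar u^M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:C}]
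Let $a=\int vf>0$. With probability $1-O(1/n)$, all $X_{ij}$ lie in $[n^{-2},1-n^{-2}]$ and $n^{-1}\sum_iv(X_i)\le a+n^{-1/2}\log n$. Work on this event, fix $\bH$, and put
$$h_*=\frac1n\sum_{i,j}(h_{ij}\wedge1),\qquad e_*=\frac1n\sum_{i,j}e_{h_{ij}}(X_{ij}),\qquad\Delta=\|\wf_{\bH}-f\|_1.$$
Multiplying the bounds of Lemma \ref{le:balance} over the coordinates yields
$$1+h_*-Ce_*\le C_n\le C,\qquad C_n(a-\Delta)\le\int v\widehat f_{\bH}\le a+n^{-1/2}\log n+Ce_*.$$
It follows that $h_*\le C(\Delta+e_*+n^{-1/2}\log n)$.

Suppose that $\Delta+e_*\le\delta n^{-2/d}$ for a small fixed $\delta$. Since $d\ge5$, for large $n$ we get $h_*\le C\delta n^{-2/d}$ and $C_n\ge1/2$. Let $V$ be the union of the cubes of half-side $\delta^{1/4}n^{-1/d}$ centred at the observations. Then $\int_Vf\le C\delta^{d/4}$. By \eqref{eq:mom} and Chebyshev's inequality, $\int_{V^c}\wf_{\bH}\le C\delta^{1/2}$. For small $\delta$ this forces $\Delta\ge1/2$, a contradiction. Thus
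\begin{equation}\label{eq:De}
\Delta+e_*\ge cn^{-2/d}.
\end{equation}

We now bound $e_*$. By log-concavity, $\binom N{Nx}\ge1$ for $x\in[0,1]$, so $k_h(x,u)\ge(N+1)u^{Nx}\bar u^N$. If $u\ge n^{-2}$ and $x\le t/\{(N+1)\log n\}$, then $u^{Nx}\ge e^{-1}$. Together with the symmetric bound, this gives
$$\int_{[0,t]\cup[1-t,1]}k_h(x,X_{ij})\,dx\ge c\,t\,e_h(X_{ij})/\log n.$$
The case $t=1/2$ and \eqref{eq:bal} show that $\int_0^1k_h(x,X_{ij})\,dx\ge c/\log n$ for every $h$. Therefore
$$\frac{c\,t\,e_*}{(\log n)^d}\le\int_{\partial_t}\widehat f_{\bH}\le C\Big(\int_{\partial_t}f+t^{1-1/p}\|\wf_{\bH}-f\|_p\Big).$$
Combine this with \eqref{eq:De} and $\Delta\le t^{-1/p}\|\wf_{\bH}-f\|_p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sym}]
Let $\phi(x)=\min(|x|^2,2d+2)$. For $u\in\T$ and all $z$, we have $\{\phi(u+z)+\phi(u-z)\}/2-\phi(u)\ge|z|^2\wedge1$. Let $\Delta$ be the $L^1$ error. Integrating $\phi$ against the estimator and using Hoeffding's inequality gives
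$$\frac1n\sum_i\int(|z|^2\wedge1)g_i(z)\,dz\le C\Delta+n^{-1/2}\log n.$$
If $\Delta\le\delta n^{-2/d}$, the estimator has mass at most $C\delta^{1/2}$ outside the set $V$ of the previous proof. This is again a contradiction for small $\delta$.
\end{proof}

\subsection{Tools for the upper bounds}

We use the logit coordinates $y_j(u)=\log(u_j/\bar u_j)$, for which $du=v(u)\,dy$, with the maximum norm. Let $\psi(y)=\log(1+e^y)$. Then $u=\psi'(y)$, $u\bar u=\psi''(y)$ and $|\psi^{(l)}|\le C_l\psi''$ for $l\ge2$. If $x$ and $u$ have logits $y$ and $y+\zeta$, then
\begin{equation}\label{eq:breg}
D(x,u)=\zeta^2\int_0^1(1-t)\psi''(y+t\zeta)\,dt.
\end{equation}
In particular, $|\zeta|\ge c$ implies $D(x,u)\ge c'u\bar u$.

A \emph{field} is a map $u\mapsto\bh(u)$ such that each logit derivative of positive order of each $\log h_j$ is bounded independently of $n$. Its kernel and operator are
$$K(x,u)=K_{\bh(u)}(x,u),\qquad\K w(x)=\int K(x,u)w(u)\,du.$$
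Fix an integer $R$ and a smooth function $0\le\chi\le1$ that equals one near $0$ and is supported in $\{|\zeta|\le1/R\}$. Let $\K^\circ$ be the operator with kernel $\chi(y(u)-y(x))K(x,u)$.

\begin{lemma}\label{le:inv}
Consider a field of the form $h_j(u)=r(u)^2u_j\bar u_j$ and a point $x$ with $r(x)\le1$. Suppose that $g$, as a function of the logit coordinates, has $C^s$ norm at most $B$ on the unit ball around $y(x)$. Then
$$|(I-\K^\circ)^lg(x)|\le CB\,r(x)^{\min(s,2l)},\qquad1\le l\le R.$$
\end{lemma}

\begin{proof}
Write $r=tb$ with the constant $t=r(x)$. Near $y(x)$, the functions $b$ and $1/b$ have bounded derivatives of all orders. Substitute $y(u)=y+tz$ in \eqref{eq:k} and \eqref{eq:breg} to get
$$\K^\circ w(y)=\int\exp\Big\{-\sum_jz_j^2A_j(y,tz)\Big\}A_0(y,tz,t^2)\,w(y+tz)\,dz.$$
Here, with $h_j=t^2b(y+\zeta)^2\psi''(y_j+\zeta_j)$,
\begin{align*}
A_j(y,\zeta)&=\frac{\int_0^1(1-a)\psi''(y_j+a\zeta_j)\,da}{b(y+\zeta)^2\psi''(y_j+\zeta_j)},\\
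A_0(y,\zeta,t^2)&=\chi(\zeta)\prod_j\frac{\{\psi''(y_j+\zeta_j)/\psi''(y_j)\}^{1/2}\,(1+h_j)\,G(h_j)}{\sqrt{2\pi}\,b(y+\zeta)\,G(h_j/\psi'(y_j))\,G(h_j/\psi'(-y_j))}.
\end{align*}
For $|\zeta|\le1$ and $|t|\le1$, these functions have bounded derivatives of all orders, and $A_j\ge c$.

Now regard $t\in[-1,1]$ as a free parameter. The integral is even in $t$, by the substitution $z\mapsto-z$. At $t=0$ it is a Gaussian integral equal to $w(y)$. Differentiation under the integral and Taylor's formula in $t$ give
$$\|(I-\K^\circ)w\|_{C^k(V)}\le Ct^2\|w\|_{C^{k+2}(V')},$$
where $V'$ is the $1/R$-neighbourhood of $V$. By iteration, the Taylor polynomial of $g$ at $y(x)$ contributes at most $CBt^{2l}$. The remainder is bounded by $CB(t+|y-y(x)|)^s$. The integral formula shows that $\K^\circ$ preserves this bound up to a constant, so the remainder contributes at most $CBt^s$.
\end{proof}

A \emph{cell} is a rectangle $Q$ in logit coordinates, with sides $\ell_j$ and logit volume $|Q|$. It is \emph{fine} for a field if $h_j\ge n^{-C}$ and $\ell_j\Lambda_j\le n^{-c}$ throughout $Q$, where $\Lambda_j=1+(u_j\bar u_j/h_j)^{1/2}$.

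\begin{lemma}\label{le:poly}
For every $A$ there is a degree $R'$ such that, for large $n$, on each fine cell and for each $x$, the function $K(x,\cdot)$ is uniformly within $n^{-A}$ of a polynomial of degree $R'$ in $y(u)$.
\end{lemma}

\begin{proof}
The functions $(z\partial_z)^l\log S(z)$, $l\ge1$, are bounded. Hence the logarithm of the prefactor in \eqref{eq:k} has bounded derivatives in $y(u)$. The first logit derivative of $D(x_j,\cdot)$ is $u_j-x_j$, and the higher ones are $O(u_j\bar u_j)$. By \eqref{eq:D}, $|u_j-x_j|\le C\{(u_j\bar u_jD)^{1/2}+D\}$.

With $E=\sum_jD(x_j,u_j)/h_j$, it follows that $|\partial^\alpha\log K|\le C(1+E)\Lambda^\alpha$ for $\alpha\ne0$. Therefore
$$|\partial^\alpha K|\le C(1+E)^{|\alpha|}\Lambda^\alpha K\le C\Lambda^\alpha\prod_j(1+1/h_j).$$
Apply Taylor's formula with $R'$ large.
\end{proof}

Let the constant $1$ and the components of $\Phi:[0,1]^d\to\mathbb{R}^q$ form an orthonormal basis of the polynomials of degree at most $R'$.

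\begin{lemma}\label{le:sub}
Fix $A$, and let $Y_1,\dots,Y_M$ be iid uniform on $[0,1]^d$. There is $c_0>0$ such that the following holds outside an event whose probability decays faster than any power of $M$. For every integer $k$ and every $t\in\mathbb{R}^q$ with $|k-M/2|+|t|\le c_0M$, some set $U$ of exactly $k$ indices satisfies $|\sum_{i\in U}\Phi(Y_i)-t|\le M^{-A}$.
\end{lemma}

\begin{proof}
\emph{Fine adjustment.} The vectors $\partial_j\Phi(y)$ span $\mathbb{R}^q$, since no nonzero combination of the components of $\Phi$ is constant. So $(y_1,\dots,y_q)\mapsto\sum_i\Phi(y_i)$ is a submersion somewhere. The law of a sum of $q$ terms therefore dominates a multiple of the uniform law on a ball, with centre $z$ say. Reserve $\lfloor\sqrt M\rfloor$ disjoint $q$-tuples. Rejection sampling retains at least $c\sqrt M$ of them, except with probability $e^{-c\sqrt M}$, and the retained sums are iid uniform on the ball.

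Put $C_1=(q+1)\sup|\Phi|$ and $\varepsilon=M^{-A}/2$. Fix a large integer $l$ and a point $t'$ with $|t'-lz|\le C_1$. Take $l$ groups of $b=\lfloor M^{1/4}\rfloor$ retained tuples. Let $Z$ count the choices of one tuple per group whose total is within $\varepsilon$ of $t'$. For large $l$, the density of a total is bounded below near $t'$, and $\E Z\ge cb^l\varepsilon^q\ge1$.

Two distinct choices each contain a tuple absent from the other, so both succeed with probability at most $C\varepsilon^{2q}$. Thus $\E Z^2\le C(\E Z)^2$ and $\mathbb{P}(Z>0)\ge c$. There are $cM^{1/4}$ independent repetitions of this experiment. A union bound over an $\varepsilon$-net shows that, with the required probability, every such $t'$ is within $M^{-A}$ of a sum of exactly $lq$ reserved terms.

\emph{Coarse adjustment.} By Hoeffding's inequality, the empirical Gram matrix of $(1,\Phi)$ on the other points is within $M^{-1/4}$ of the identity, with the required probability. Hence the system
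$$\sum_i\omega_i\,(1,\Phi(Y_i))=(k-lq,\ t-lz)$$
has a solution $\omega_i=1/2+a\cdot(1,\Phi(Y_i))$ with $|a|\le2c_0+o(1)$. For small $c_0$, all these weights lie in $[0,1]$. A vertex of the polytope of solutions with weights in $[0,1]$ has at most $q+1$ fractional coordinates, whose sum is an integer. Round them to $0$ or $1$ while preserving that sum. This moves the sum of the $\Phi(Y_i)$ by at most $C_1$, and the fine adjustment completes the set.
\end{proof}

In logit coordinates, the sample has intensity $\lambda=nfv$. Attach to each $X_i$ a mark $Z_i$, uniform on $[0,\lambda(X_i)]$, independently across $i$. The pairs $(y(X_i),Z_i)$ are then iid uniform under the graph of $\lambda$.

\begin{lemma}\label{le:cell}
Fix $A$ and $c_1>0$. Let $Q$ be fine for each of a fixed number of fields. Let $W$ be a nonrandom function and $a$ a number such that
$$a\le W\le\lambda-a\ \text{ on }Q,\qquad a|Q|\ge n^{c_1}\Big(1+\int_Q\lambda\,dy\Big)^{1/2}.$$
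With overwhelming probability the following holds. For every signed measure $\nu$ on the closure of $Q$ with integer total mass and $\|\nu-W\,dy\|_{TV}\le ca|Q|$, there is a set $U$ of observations in $Q$ such that:

(i) $U$ contains those with $Z_i\le W(X_i)-a$ and none with $Z_i>W(X_i)+a$;

(ii) the cardinality of $U$ is the total mass of $\nu$;

(iii) $\sup_x|\sum_{i\in U}K(x,X_i)-\int K(x,\cdot)\,d\nu|\le n^{-A}$ for each of the fields.
\end{lemma}

\begin{proof}
Rescale $\Phi$ to $Q$. By Bernstein's inequality, with overwhelming probability, the band $|Z_i-W(X_i)|<a$ contains $M=2a|Q|(1+o(1))$ observations. Likewise, the sum of $(1,\Phi)$ over the observations below the band equals $\int_Q(1,\Phi)(W-a)\,dy+o(a|Q|)$. To reproduce $\int(1,\Phi)\,d\nu$, the band must therefore supply a count and a sum that differ from $(M/2,0)$ by at most $c_0M$, provided $c$ is small.

Given which observations lie in the band, their positions are iid uniform on $Q$, and $M\ge n^{c_1}$. Lemma \ref{le:sub} gives (i) and (ii), and matches the moments up to degree $R'$ within any prescribed power of $1/n$. Since $K$ and $\|\nu\|_{TV}$ are polynomially bounded, Lemma \ref{le:poly} gives (iii).
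\end{proof}

We apply this lemma to polynomially many cells. We take $A$ so large that the errors in (iii) add up to at most one.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{th:A}]
\emph{Step 1: the field.} Let $\sigma=n^{-1/(s+d)}$ and $\delta=\sigma n^\tau$, with $\tau>0$ small. Let $\Psi$ be smooth and nondecreasing, with $\Psi=1$ on $[0,1]$ and $\Psi(t)=t$ for $t\ge2$. Use the field
$$h_j(u)=\frac{\sigma^2}{\delta\,\Psi(u_j\bar u_j/\delta)}.$$
Its operator is a product of commuting univariate operators $\K_j$. By \eqref{eq:k} and \eqref{eq:D}, each univariate kernel is negligible for $|x_j-u_j|\ge\sigma\log^2n$ and is everywhere at most $Cn^\tau/\sigma$. Note that $\sigma\log^2n=o(\delta)$.

\emph{Step 2: approximate inversion.} We claim that, if $\|\varphi\|_{C^s}\le C$, then
\begin{equation}\label{eq:it}
\|(I-\K_j)^l\varphi\|_\infty\le C\{(\sigma\log^2n)^s+n^{-l\tau}\},\qquad1\le l\le R.
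\end{equation}
It suffices to treat $d=1$. Suppose first that $\varphi$ is a polynomial with bounded degree and coefficients. Where $x\bar x\ge\delta/2$, we may replace $\K$ by $\K^\circ$ with negligible error. There $r(x)^2\le2n^{-2\tau}$, and Lemma \ref{le:inv} gives $O(n^{-2l\tau})$.

Where $x\bar x\le\delta/2$, we may instead replace the field by the constant $h=\sigma^2/\delta\le n^{-\tau}$. The corresponding operator maps $u^k$ to the polynomial $\prod_{i=1}^k(x+ih)/\{1+(i+1)h\}$. It is thus $I+O(h)$ on polynomials of bounded degree, and we get $O(h^l)$.

The case $\varphi=1$ shows that $\K$ is bounded in the uniform norm. For general $\varphi$, subtract the Taylor polynomial at $x$. The remainder is $O((\sigma\log^2n)^s)$ within distance $R\sigma\log^2n$ of $x$. This proves \eqref{eq:it}.

Put $\mathcal W=\prod_j\sum_{l<R}(I-\K_j)^l$ with $R\ge1/\tau$. Then $\K\mathcal W=\prod_j\{I-(I-\K_j)^R\}$, so
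$$\|\mathcal W\varphi-\varphi\|_\infty\le n^{-c},\qquad\|\K\mathcal W\varphi-\varphi\|_\infty\le C(\sigma\log^2n)^s.$$
Let $\epsilon=1/(2L)$. Given $g$, choose $\kappa$ so that $w=\mathcal W\{(1+\kappa)g-\epsilon\}$ has integral $1-\epsilon$. Uniformly in $g$, we have $\kappa=O(n^{-c})$ and $\|w-(f-\epsilon)\|_\infty=o(1)$.

\emph{Step 3: choice of observations.} In each coordinate, divide every unit logit interval in $|y_j|\le\lceil\log n\rceil$ into equal intervals of length comparable to $n^{-2\tau}\min\{1,\sigma/(u_j\bar u_j)\}$. Their products are fine cells. They cover $\T$ except for a set of volume at most $2d/n$. Call a cell \emph{heavy} if $n\int_Qdu\ge n^{3\tau}$.

On each heavy cell, apply Lemma \ref{le:cell} with $W=n(f-\epsilon)v$ and $a=n\epsilon\min_Qv$. The resulting event does not depend on $g$. Take for $\nu$ the measure $nw\,du$ on $Q$, minus a point mass of size less than one that makes its total an integer. Let $U$ be the union of the sets obtained. Give the bandwidth $\bh(X_i)$ to the observations of $U$, and the flat kernel to all others. Then
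$$\widehat f_{\bH}(x)=\frac1n\sum_{i\in U}K(x,X_i)+1-\frac{|U|}n.$$

Each cell leaves a mass of at most $Cn^{3\tau-1}$ of $w\,du$ unmatched. There are at most $C(n^{2\tau}\log^2n)^d$ cells within distance $\sigma\log^2n$ of any $x$, and at most $C(n^{2\tau}\sigma^{-1}\log n)^d$ cells in all. Also $K\le C(n^\tau/\sigma)^d$. Hence, for a constant $C_1$ depending only on $d$,
$$\|\widehat f_{\bH}-\K w-\epsilon\|_\infty\le n^{C_1\tau}/(n\sigma^d)=n^{C_1\tau}\sigma^s.$$
By Step 2, $\|\widehat f_{\bH}-(1+\kappa)g\|_\infty\le2n^{C_1\tau}\sigma^s$. Normalization removes the factor $1+\kappa$ and multiplies the error by at most a constant. Take $\tau<\eta/C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:B}]
Now only a small fraction $\epsilon$ of the observations can be flat. We pass the sampling noise to them through groups of decreasing size and increasing bandwidth.

\emph{Step 1: scales.} Let $\theta=\min\{1/2,2/d,s/d\}$. Fix $\beta>0$ with $\beta\gamma<\theta$ and $\beta(1+\gamma)<1$, and put $v_0=n^{-\beta}$. Let $\Omega$ be the union of the unit lattice cubes, in logit coordinates, within distance one of $\{v\ge v_0\}$. There are $O(\log^dn)$ such cubes, and $v\ge cv_0$ on them. Define the function $m=nv^{1+\gamma}$, which is at least $n^c$ on $\Omega$. Let $\epsilon$ be a constant multiple of $v_0^\gamma$, so small that $f\ge4\epsilon$ on $\Omega$.

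Put $\tau=1/(2J+2d+1)$, with the integer $J$ so large that $\beta\gamma\le\theta-(d+9)\tau$. Then
\begin{equation}\label{eq:eps}
\epsilon\ge c\,v^\gamma m^{-\theta+(d+9)\tau}\ge c\,v^\gamma m^{-J\tau}\qquad\text{on }\Omega.
\end{equation}
The middle expression is a multiple of a power of $v$, so the first inequality need only be checked at $v\asymp v_0$ and at $v=1$. The second holds because $J\tau=1/2-(d+1/2)\tau$. For $0\le k<J$, set
$$\ell_k=m^{-\{1-(2k+3)\tau\}/d},\qquad r_k=m^\tau\ell_k.$$
On $\Omega$ we have $m^{-1/d}\le r_k\le m^{-\tau}$. Let $\K_k$ be the operator of the field $h_j=r_k^2u_j\bar u_j$. By \eqref{eq:k} and \eqref{eq:breg}, the kernels of $\K_k$ and $\K_k^\circ$ differ negligibly for $u\in\Omega$, uniformly in $x$. For such $u$, both are at most $C/(vr_k^d)\le Cn$.

\emph{Step 2: densities of the groups.} For $|\kappa|\le1$, put
$$g_k=v^\gamma m^{-k\tau}\quad(1\le k<J),\qquad g_0=(1+\kappa)f-\epsilon-\sum_{k\ge1}g_k,$$
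and $w_k=\sum_{l<R}(I-\K_k^\circ)^lg_k$. On $\Omega$, Lemma \ref{le:inv} gives $|w_0-g_0|\le Cv^\gamma r_0^{s\wedge2}$, and $|w_k-g_k|\le Cg_kr_k^2$ for $k\ge1$. The number $k\tau+(2/d)(1-2k\tau)$ is a convex combination of $1/2$ and $2/d$, so it is at least $\theta$. With \eqref{eq:eps}, this shows that
$$|w_k-g_k|\le Cv^\gamma m^{-\theta+8\tau}=o(\epsilon),\qquad0\le k<J.$$

The set $\{v<v_0\}$ has volume $O(v_0\log^dn)$, and $f\le C\epsilon$ on it. Hence $\sum_k\int_\Omega w_k\,du$ equals $1-\epsilon+o(\epsilon)$ at $\kappa=0$. It is affine in $\kappa$ with slope $1+o(1)$. Choose $\kappa=o(\epsilon)$ to make it exactly $1-\epsilon$. On $\Omega$ we then have
\begin{equation}\label{eq:gaps}
w_0\ge f/2,\qquad w_k\ge g_k/2\quad(k\ge1),\qquad f-\sum_kw_k\ge\epsilon/2.
\end{equation}

Let $F=\epsilon+\sum_k\K_k(w_k\mathbf 1_\Omega)$. Recall that $\K_k^\circ w_k=g_k-(I-\K_k^\circ)^Rg_k$, and take $R$ large. On $\{v\ge v_0\}$, Lemma \ref{le:inv} gives
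$$|F-(1+\kappa)f|\le Cv^\gamma m^{-s'}+1/n,\qquad s'=s(1/d-4\tau).$$
We may assume that $s'>0$. On $\{v<v_0\}$, both $F$ and $f$ are $O(\epsilon)$. A unit logit cube has volume comparable to $v$. The expression $v^{\gamma+1/p}m^{-s'}$ is largest at one of the ends $v=v_0$ and $v=1$. Therefore
\begin{equation}\label{eq:F}
\|F-(1+\kappa)f\|_p\le C(\log n)^d\big(n^{-\beta(\gamma+1/p)}+n^{-s'}+n^{-1}\big).
\end{equation}

\emph{Step 3: forming the groups.} Work in one unit cube of $\Omega$, where $m$ varies by a bounded factor. Put $W_k=nv(w_0+\dots+w_k)$, and let $a_k=c\min m^{1-(k+1)\tau}$, the minimum being over the cube. By \eqref{eq:eps} and \eqref{eq:gaps}, for small $c$ the bands $[W_k-a_k,W_k+a_k]$ are disjoint, increasing in $k$, and contained in $[0,\lambda]$.

For each $k$, divide the cube into equal cubic cells $Q_1,Q_2,\dots$ of side comparable to $\ell_k$. These cells are fine for the fields with index at least $k$. They satisfy
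$$a_k|Q|\asymp m^{(k+2)\tau},\qquad\Big(\int_Q\lambda\,dy\Big)^{1/2}\asymp m^{(k+3/2)\tau},$$
so Lemma \ref{le:cell} applies. Order the cells so that $Q_l$ and $Q_{l+1}$ share a boundary point $z_l$, and take any point of the last cell as the last $z_l$. Let $\xi_l$ be the fractional part of the integral of $W_k\,dy$ over $Q_1\cup\dots\cup Q_l$, with $\xi_0=0$. The measures
$$\nu_l=W_k\mathbf 1_{Q_l}\,dy+\xi_{l-1}\delta_{z_{l-1}}-\xi_l\delta_{z_l}$$
have integer masses. Their sum is $W_k\,dy$ minus a single point mass of size less than one.

Apply Lemma \ref{le:cell} to each $\nu_l$, and let $U_k$ be the union of the resulting sets over all cells and cubes. By part (i) of that lemma, $U_0\subset\dots\subset U_{J-1}$. With $U_{-1}=\emptyset$, use the $k$th field for the observations of $U_k\setminus U_{k-1}$. Use the flat kernel for all the others.

\emph{Step 4: conclusion.} By parts (ii) and (iii) of Lemma \ref{le:cell}, $\widehat f_{\bH}-F$ is the sum of a term that is uniformly $O(n^{-1}\log^dn)$ and of $O(\log^dn)$ terms bounded by $K(\cdot,z)/n$ with $z\in\Omega$. By \eqref{eq:mom} and Step 1, $\|K(\cdot,z)\|_p\le\|K(\cdot,z)\|_2\le C\sqrt n$. Together with \eqref{eq:F}, this gives, after normalization,
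$$\|\wf_{\bH}-f\|_p\le C(\log n)^d\big(n^{-\beta(\gamma+1/p)}+n^{-s'}+n^{-1/2}\big).$$
As $\beta$ increases to its upper limit, $\beta(\gamma+1/p)$ tends to
$$\min\Big\{\theta\Big(1+\frac1{p\gamma}\Big),\ \frac{\gamma+1/p}{\gamma+1}\Big\}\ge\min\{1/2,\,s/d,\,\rho\},$$
because $p\le2$. Choose $\beta$ close to that limit, and then $J$ large.
\end{proof}

\subsection{Selectors}

For all $\gamma\ge0$ and $p\ge1$, we use the classical bound
\begin{equation}\label{eq:low}
\mathcal R_{n,p}(\F_\gamma)\ge\mathcal R_{n,1}(\F_\gamma)\ge c\,n^{-s/(2s+d)}.
\end{equation}
It follows from Assouad's lemma \citep[Chapter 2]{Tsy09}. One perturbs $v^\gamma/\int v^\gamma$ on $[1/4,3/4]^d$ by disjoint mean-zero bumps of width $b\asymp n^{-1/(2s+d)}$ and height $cb^s$. The condition $L>1/\int v^\gamma$ keeps these perturbations in the class.

\begin{proof}[Proof of Theorem \ref{th:complete}]
Let $\check f$ be the regular histogram with $\lceil n^{1/(2d)}\rceil$ bins per coordinate, and let
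$$\mathcal G=\{g\in\F_0:\|g-\check f\|_\infty\le1/(2\log n)\}.$$
This set is compact and convex. By Bernstein's inequality, it contains $f$ with overwhelming probability. Let $T^*$ be a measurably chosen point of $\mathcal G$ nearest to $T$ in $L^p$, with $T^*=1$ if $\mathcal G$ is empty. Take $\widehat\bH=\widehat\bH_\infty(T^*)$.

When $f\in\mathcal G$, we have $\|T^*-f\|_\infty\le1/\log n$ and $\|T^*-f\|_p\le c_p\|T-f\|_p$. For $p=2$, the latter is the contraction property of projections onto convex sets. Theorem \ref{th:A} is uniform in $g$, so with overwhelming probability
$$\|\wf_{\widehat\bH}-T^*\|_\infty\le n^{-s/(s+d)+\eta}+1/n.$$
On the exceptional event, comparison with flat kernels still gives $\|\wf_{\widehat\bH}-f\|_\infty\le2L+2$. Minkowski's inequality proves the first assertion. The other two follow from \eqref{eq:low}, since $s/(s+d)>s/(2s+d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
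Let $(\phi_k)$ be an orthonormal basis, in $L^2(v^\gamma dx)$, of the piecewise polynomials of degree less than $s$ on a regular grid of mesh $b\asymp n^{-1/(2s+d)}$. Put
$$T_0=\sum_k\Big\{\frac1n\sum_i\phi_k(X_i)\Big\}\phi_k,\qquad T=v^\gamma T_0.$$
Each empirical coefficient is unbiased for that of $f_0$ and has variance at most $L/n$. Hence
$$\E\|T-f\|_p^2\le\E\int(T_0-f_0)^2v^\gamma\le C(b^{2s}+b^{-d}/n).$$
With \eqref{eq:low}, this gives the order of $\mathcal R_{n,p}(\F_\gamma)$.

Use this pilot in \eqref{eq:md}. The infimum there never exceeds $L+1$, so Theorem \ref{th:B} yields, for every $\eta>0$,
$$\mathcal R^{EB}_{n,p}(\F_\gamma)\le Cn^{-s/(2s+d)}+Cn^{-\min\{1/2,\,s/d,\,\rho\}+\eta}.$$
Since $s/(2s+d)<\min\{1/2,s/d\}$, this proves (i) and the upper bound in (ii).

In case (ii) we have $2/d<\rho<1/2$, so $d\ge5$. Apply Theorem \ref{th:C} to $f=v^\gamma/\int v^\gamma$, for which $\int_{\partial_t}f\le Ct^{1+\gamma}$. Choose $t^\gamma$ to be a small multiple of $n^{-2/d}(\log n)^{-d}$. With probability tending to one,
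$$\inf_{\bH}\|\wf_{\bH}-f\|_p\ge c\,\big\{n^{-2/d}(\log n)^{-d}\big\}^{1+1/(p\gamma)}=n^{-\rho+o(1)}.$$
This proves (ii). The minimax rate is therefore attained for every $s$ exactly when $\rho\ge1/2$, that is, when $p\gamma(d-4)\le4$.
\end{proof}

\end{document}
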